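# A SHORT PROOF OF GLOBAL CONVERGENCE FOR THE SUN–BAI MEMORY GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract** This note gives a short, self-contained convergence proof for the descent memory gradient method of Sun and Bai. If the objective is bounded below, its gradient is uniformly continuous on the initial level set, and the matrices that set the first trial step are bounded above, then the gradients tend to zero. In particular, every cluster point is stationary. The proof has two features: 1) It needs no subsequences and no case distinction according to whether backtracking occurs; 2) It rests on one decrease estimate, which also gives R-linear convergence for twice continuously differentiable, uniformly convex objectives. Sun and Bai impose their matrix bound only after their main theorem, and an example shows that the theorem fails if the matrices are unrestricted.

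**Key words** Armijo line search, global convergence, memory gradient method, uniform continuity.

## 1 Introduction

Let $f:R^n\to R$ be continuously differentiable with gradient $g$, and consider the problem

$$\min f(x),\qquad x\in R^n. \tag{1}$$

A line search method for (1) moves from $x_k$ to $x_{k+1}=x_k+\alpha_kd_k$. We write $f_k=f(x_k)$ and $g_k=g(x_k)$, and $\|\cdot\|$ is the Euclidean norm.

Sun and Bai [1] designed such a method whose directions have the sufficient descent and angle properties for every choice of steps. The form of the direction is due to Cheng [2], and the numerator of its parameter to Wei, Yao and Liu [3]. The step is found by Armijo backtracking [4], started from the minimizer of a quadratic model with matrix $Q_k$, as in Yu, Guan and Wei [5]. The main result, [1, Theorem 3.1], asserts that all cluster points are stationary when $f$ is bounded below and $g$ is uniformly continuous on an open convex set containing the initial level set. A separate argument gives $g_k\to0$ when $g$ is Lipschitz continuous.

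Results of this kind are usually proved in one of two ways. The first studies the last rejected step. One separates the iterations that backtrack from those that do not, and applies the mean value theorem to the rejected step. Without a Lipschitz constant, one then finishes either with forcing functions and a reverse modulus of continuity, as in Ortega and Rheinboldt [6, Section 14.2], or with a contradiction along subsequences, as in Bertsekas [7, Proposition 1.2.1], the recent notes [8, Theorem 2.2.5], and [1]. The second way shows that all short steps are accepted and then counts the decrease. It is more direct, but in [4, 9, 10] it relies on an estimate of Lipschitz or Hölder type, which the main theorem of [1] does not assume.

We follow the second way and dispense with that estimate. We minimize the residual of the Armijo test over the trial segment. The minimizer automatically lies in the level set, where uniform continuity forces it to be the far end of the segment, so the trial passes the test. This one observation replaces the analysis of rejected steps. It also removes the need to check that trial points stay in the region where $g$ is controlled, and hence the need for a convex neighborhood. We obtain $g_k\to0$ directly, which covers both global convergence theorems of [1].

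The ingredients are classical. Normalized slopes are used in [6], the residual is the auxiliary function of Moré and Thuente [11], and examining its minimizer is the device behind the theorems of Rolle and Darboux. Our contribution is the shorter proof, not a new convergence principle.

One point about the hypotheses should be made at once. We assume that the matrices $Q_k$ are bounded above. In [1], upper and lower bounds on $Q_k$ are introduced just after Theorem 3.1, but that theorem is false with no restriction on $Q_k$ (Example 4.1). We therefore read the upper bound as part of its statement. The lower bound is never needed.

Section 2 recalls the method, and Section 3 contains the proof and the convergence rate. Section 4, on which Section 3 does not depend, shows how far the bound on $Q_k$ can be relaxed. Section 5 concludes.

## 2 The Memory Gradient Method

Let $L_0=\{x\in R^n: f(x)\le f(x_1)\}$. We use the following assumptions.

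H1) $f$ is bounded below on $L_0$.

H2) $g$ is uniformly continuous on $L_0$.

HQ) There is $\Lambda>0$ such that $u^\top Q_ku\le\Lambda$ for all $k$ and all unit vectors $u$.

H1) is the same as in [1], while H2) and HQ) are weaker than their counterparts there.

**Algorithm 1** (Sun and Bai [1])

**Step 0** Choose $x_1\in R^n$, $t\ge1$, $\gamma,\rho\in(0,1)$ and a positive definite matrix $Q_1$. Put $k=1$.

**Step 1** Stop if $g_k=0$.

**Step 2** Put $d_1=-g_1$ if $k=1$. If $k\ge2$, put

$$d_k=-g_k+\beta_kv_k,\qquad v_k=d_{k-1}-\frac{g_k^\top d_{k-1}}{\|g_k\|^2}\,g_k, \tag{2}$$

where

$$\beta_k=\frac{g_k^\top\Big(g_k-\frac{\|g_k\|}{\|g_{k-1}\|}g_{k-1}\Big)}{|g_k^\top d_{k-1}|+t\|g_k\|\,\|d_{k-1}\|}. \tag{3}$$

With $s_k=-g_k^\top d_k/(d_k^\top Q_kd_k)$, take as $\alpha_k$ the largest $\alpha\in\{s_k,\rho s_k,\rho^2s_k,\dots\}$ that passes the test

$$f(x_k+\alpha d_k)-f_k\le\gamma\alpha g_k^\top d_k. \tag{4}$$

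**Step 3** Put $x_{k+1}=x_k+\alpha_kd_k$, choose a positive definite matrix $Q_{k+1}$, increase $k$ by one and return to Step 1.

**Remark 2.1** Formula (2) is formula (8) of [1], regrouped to display $v_k$, the orthogonal projection of $d_{k-1}$ onto $g_k^\perp$.

## 3 Global Convergence and Linear Convergence Rate

The algorithm can stop only at a stationary point, so from now on we suppose that $g_k\neq0$ for all $k$.

**Lemma 3.1** *For every $k$, $g_k^\top d_k=-\|g_k\|^2$ and $\|d_k\|\le\sqrt5\,\|g_k\|$.*

*Proof* This is clear for $k=1$. For $k\ge2$, the identity follows from $v_k\perp g_k$. In particular, no direction vanishes, so (3) is always defined. The numerator of (3) has absolute value at most $2\|g_k\|^2$, and the denominator is at least $\|g_k\|\,\|d_{k-1}\|\ge\|g_k\|\,\|v_k\|$. Hence $\|\beta_kv_k\|\le2\|g_k\|$, and $\|d_k\|^2=\|g_k\|^2+\|\beta_kv_k\|^2\le5\|g_k\|^2$. ∎

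We measure a step by its length $r=\alpha\|d_k\|$. Put $u_k=d_k/\|d_k\|$. By Lemma 3.1,

$$p_k:=-g_k^\top u_k\ge\|g_k\|/\sqrt5. \tag{5}$$

The first trial length is $s_k\|d_k\|=p_k/(u_k^\top Q_ku_k)$, and the test (4) reads

$$\varphi_k(r):=f(x_k+ru_k)-f_k+\gamma p_kr\le0. \tag{6}$$

Since $\varphi_k(0)=0$ and $\varphi_k'(0)=-(1-\gamma)p_k<0$, the search terminates. Thus $\{f_k\}$ decreases and $x_k\in L_0$.

**Lemma 3.2** *Let $\varepsilon,\delta>0$ satisfy*

$$\|g(y)-g(x)\|<(1-\gamma)\varepsilon\quad\text{whenever } x,y\in L_0,\ \|y-x\|<\delta, \tag{7}$$

*and let $p_k\ge\varepsilon$. Then every $r\in(0,\delta]$ passes the test* (6). *If moreover* HQ) *holds and $\delta\le\varepsilon/\Lambda$, then*

$$f_k-f_{k+1}\ge\gamma\rho\varepsilon\delta. \tag{8}$$

*Proof* Let $\theta$ minimize $\varphi_k$ on $[0,r]$, and put $y=x_k+\theta u_k$. Then $\varphi_k(\theta)\le\varphi_k(0)=0$, so $y\in L_0$. If $\theta<r$, then (7) gives

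$$\varphi_k'(\theta)=(g(y)-g_k)^\top u_k-(1-\gamma)p_k<0,$$

which contradicts minimality. So $\theta=r$ and $\varphi_k(r)\le0$.

Under the additional hypotheses, the first trial length is at least $\varepsilon/\Lambda\ge\delta$. The trial lengths shrink by the factor $\rho$, so one of them lies in $(\rho\delta,\delta]$, and it passes the test. The accepted length therefore exceeds $\rho\delta$, and (6) gives (8). ∎

**Theorem 3.1** *Under* H1), H2) *and* HQ), *every infinite sequence generated by Algorithm* 1 *satisfies $g_k\to0$. In particular, each cluster point of $\{x_k\}$ is a stationary point of $f$.*

*Proof* Given $\varepsilon>0$, H2) provides $\delta\in(0,\varepsilon/\Lambda]$ satisfying (7). The sequence $\{f_k\}$ is decreasing and bounded below, so (8) holds for only finitely many $k$. Hence $p_k<\varepsilon$ for all large $k$. By (5), $g_k\to0$, and by continuity $g$ vanishes at every cluster point. ∎

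This proves Theorems 3.1 and 3.2 of [1]. The quantitative results of that paper also follow from (8), under the following stronger assumptions.

H2′) $g$ is Lipschitz continuous on $L_0$ with constant $L>0$.

H3) $f$ is twice continuously differentiable and uniformly convex, that is, $\nabla^2f(x)\succeq mI$ for some $m>0$ and all $x$.

**Theorem 3.2** *Under* H1), H2′) *and* HQ),

$$f_k-f_{k+1}\ge c\|g_k\|^2\quad\text{for all }k,\qquad c=\frac{\gamma\rho}{5}\min\Big\{\frac1\Lambda,\frac{1-\gamma}{L}\Big\}, \tag{9}$$

*and consequently $\sum_k\|g_k\|^4/\|d_k\|^2\le\sum_k\|g_k\|^2<\infty$.*

*Proof* Apply Lemma 3.2 with $\varepsilon=p_k$ and $\delta=p_k\min\{1/\Lambda,(1-\gamma)/L\}$, and use (5). This gives (9). Now sum over $k$, noting that $\|g_k\|^2/\|d_k\|=p_k\le\|g_k\|$. ∎

The passage from (9) to a linear rate is Polyak's argument [12].

**Theorem 3.3** *Under* H3) *and* HQ), *$\{x_k\}$ converges at least R-linearly to the unique minimizer $x^*$ of $f$.*

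*Proof* By Taylor's formula,

$$f(y)\ge f(x)+g(x)^\top(y-x)+\frac m2\|y-x\|^2\qquad\text{for all }x,y. \tag{10}$$

Hence $L_0$ is compact and convex, and $f$ has a unique minimizer $x^*$, with value $f^*$. The Hessian is bounded on $L_0$, so H1) and H2′) hold. Taking $x=x^*$ and $y=x_k$ in (10) gives the first inequality below. Taking $x=x_k$ and minimizing both sides over $y$ gives the second:

$$\frac m2\|x_k-x^*\|^2\le f_k-f^*\le\frac{\|g_k\|^2}{2m}.$$

By (9), $0<f_{k+1}-f^*\le(1-2mc)(f_k-f^*)$. Thus $0<1-2mc<1$ and

$$\|x_k-x^*\|^2\le\frac2m(f_1-f^*)(1-2mc)^{k-1}.$$

This is the asserted rate. ∎

## 4 The Role of the Matrices $Q_k$

We first show that HQ) cannot simply be deleted.

**Example 4.1** Let $n=1$ and $Q_k=q_k$, where $q_k>0$ and $\sum_k1/q_k<\infty$. Choose $0<a\le(1-\gamma)\min_kq_k$, and take $f(x)=ax^2/2$ and $x_1=1$. Then $v_k=0$, $d_k=-ax_k$ and $s_k=1/q_k$. The test (4) reduces to $a\alpha\le2(1-\gamma)$, so $\alpha_k=s_k$ and

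$$x_k=\prod_{i<k}\Big(1-\frac a{q_i}\Big).$$

The factors are positive and $\sum_i a/q_i<\infty$, so $x_k$ tends to a positive, nonstationary limit. For instance, $q_k=(k+1)^2$, $a=1$ and $\gamma=1/2$ give $x_k=(k+1)/(2k)\to1/2$.

**Remark 4.1** The proof of [1, Theorem 3.1] infers from $\alpha_k\to0$ along a subsequence that $\alpha_k/\rho$ was tried and rejected. This requires $\alpha_k<s_k$, which fails in the example. Under HQ) the inference is valid, because $s_k\ge1/(5\Lambda)$.

Among growth conditions on $\|Q_k\|$, the example marks the exact limit, as the next theorem shows. Conditions of this type are familiar from trust region methods [13]. The second half of the proof is a standard path length argument; compare [14, Lemma 3.1].

**Theorem 4.1** *Theorem* 3.1 *remains true if* HQ) *is replaced by $\sum_ks_k=\infty$. This condition holds whenever $\sum_k1/\|Q_k\|=\infty$.*

*Proof* The last assertion follows from Lemma 3.1, which gives $s_k\ge1/(5\|Q_k\|)$. Put $r_k=\|x_{k+1}-x_k\|$. By (4) and Lemma 3.1,

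$$f_k-f_{k+1}\ge\gamma\alpha_k\|g_k\|^2\ge\gamma r_k\|g_k\|/\sqrt5. \tag{11}$$

Fix $\eta>0$, and suppose that $\|g_k\|\ge\eta$ for all large $k$. Then (11) and H1) give $\sum_k\alpha_k<\infty$ and $r_k\to0$. By H2) and the first part of Lemma 3.2 with $\varepsilon=\eta/\sqrt5$, the length $r_k/\rho$ passes the test for all large $k$. Since $r_k$ is the largest trial length that passes, $\alpha_k=s_k$ for these $k$. This contradicts $\sum_ks_k=\infty$.

So for every $k$ there is a first index $j=j(k)\ge k$ with $\|g_j\|<\eta$. Summing (11) from $k$ to $j-1$ gives

$$\|x_j-x_k\|\le\frac{\sqrt5\,(f_k-f_j)}{\gamma\eta}\to0\qquad(k\to\infty).$$

By H2), $g_k-g_{j(k)}\to0$, so $\limsup_k\|g_k\|\le\eta$. Since $\eta$ was arbitrary, $g_k\to0$. ∎

## 5 Conclusions

Under H1), H2) and HQ), the convergence of the Sun–Bai method follows from an orthogonal decomposition of the direction and the single estimate (8). Under H3), the same estimate gives the linear rate. The formula for $d_k$ enters Section 3 only through Lemma 3.1, and the line search argument needs only the angle bound (5). The proof therefore applies, with other constants, to this line search along any directions whose angle with $-g_k$ is at most a fixed angle less than $\pi/2$.
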